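# SPARSE APPROXIMATION OF A MEAN OF DENSITIES: A NEAR-LINEAR-TIME ALGORITHM AND A SHARP THRESHOLD IN KL DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the approximation of a mean of $n$ probability densities, such as a kernel density estimate, by a mixture of a few of them, with error measured by the Kullback-Leibler (KL) divergence. We give an algorithm that selects $m$ components and comes within about $k/(2m)$ of the best $k$-component mixture. A second error term, which decays exponentially in $m/k$, accounts for the quality of a crude starting approximation. No incoherence, separation or bound on density ratios is assumed, and the dimension does not enter the error. The algorithm uses a nearly linear number of density evaluations. We prove that both error terms, including their leading constants, are optimal for polynomial-time algorithms unless NP = RP, and that order $nk$ evaluations are necessary. For Gaussian kernel density estimates in any dimension, about $k/(2\varepsilon)$ sample points suffice for an excess divergence of $\varepsilon$.

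***Index Terms—*** sparse approximation, kernel density estimation, mixture reduction, KL divergence, hardness of approximation

## 1. INTRODUCTION

Let $f_1,\dots,f_n$ be probability densities on a common measure space, and let $q:=(1/n)\sum_{i\in[n]}f_i$ be their mean, where $[n]:=\{1,\dots,n\}$. For a probability vector $\alpha\in\mathbb R^n$, write $p_\alpha:=\sum_i\alpha_if_i$, and let $\|\alpha\|_0$ count its nonzero entries. The problem of this paper is

$$\mathrm{OPT}_k:=\inf_{\|\alpha\|_0\le k}D(q\,\|\,p_\alpha),\qquad D(q\,\|\,p):=\int q\log\frac qp. \tag{1}$$

An algorithm may sample from any $f_i$ and evaluate any $f_i$ at a point. We count real arithmetic at unit cost, and logarithms are natural.

Problem (1) is NP-hard, so we allow the algorithm $m>k$ components and ask how close it can come to $\mathrm{OPT}_k$. We determine the answer to first order. Starting from a crude approximation of quality $B$, defined in Section 2, the smallest excess divergence that an efficient algorithm can guarantee is

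$$(1+o(1))\Big(\frac{k}{2m}+Be^{-m/k}\Big)\qquad\text{as } m/k\to\infty \text{ and } B\to\infty. \tag{2}$$

It is attained with $\tilde O(nk)$ density evaluations when $m/k$ and $B$ are at most polylogarithmic. Here $\tilde O$ hides logarithmic factors. To first order, then, an algorithm that is nearly linear in $n$ loses nothing against arbitrary polynomial time.

### 1.1. Motivation: Sparse Kernel Density Estimates That Keep Their Tails

When $f_i=k_\sigma(\cdot,x_i)$ for data $x_i\in\mathbb R^d$, the mean $q$ is a kernel density estimate (KDE). Cruz Cortés and Scott [1, 2] sparsify it by choosing centers with the greedy $k$-center algorithm, in $O(nkd)$ time. Their theorem bounds a Hilbert space norm. Their main experiment instead measures $D(q\|p)$, after the weights have been clipped and renormalized. There $k$-center usually beats random selection, which they attribute to its better coverage of the tails.

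Likelihood-based classification, anomaly detection and divergence estimation all depend on $\log q$, so KL divergence is a natural criterion for them. A small error in norm does not control it, and Section 3.1 shows that both selection rules compared in [1] can be far from optimal for it. Our algorithm takes a clustering such as theirs as a starting point and returns a valid density that competes with the best possible choice of $k$ sample points and weights.

### 1.2. Related Work

Coresets for KDEs [3], kernel thinning [4] and greedy kernel quadrature [5] bound additive errors in the supremum norm or a kernel norm. Mixture reduction methods such as [6, 7] locally optimize an upper bound on the KL divergence, without a comparison to the optimum of (1).

Two earlier guarantees are closest to ours. Li and Barron [8] show that greedy mixture fitting has excess KL divergence $O(1/m)$; see also [9]. Their constant contains a $\chi^2$-type moment and the supremum of the log ratio of two components, which is infinite for Gaussians on $\mathbb R^d$. Bhaskara, Suresh and Zadimoghaddam [10] assume only nonnegativity. When the target is a $k$-component mixture, they reach $L^1$ error $\varepsilon$ with $O(k/\varepsilon^3)$ components. Our bound gives $O(k/\varepsilon^2)$ in that case (Section 3.2). To our knowledge, neither the guarantee (2) nor its optimality was known.

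Several of our tools come from elsewhere. Optimizing the expected value of a rounding scheme directly is the convex rounding method of Dughmi, Roughgarden and Yan [11], and Dughmi [12] used it with independent draws. Our weight update and its basic regret inequality are those of the Prod algorithm [13]. The hardness proof builds on Feige's partition systems [14]. Barman, Fawzi and Fermé [15] used such systems to show that Poisson laws determine the multiplicative approximability of concave coverage problems. Problem (1) differs in having free weights, real-valued components and an unbounded loss, and its error is additive.

## 2. SUBSET SELECTION BY CONVEX RANDOMIZATION

Some starting point is needed, because merely making $D(q\|p)$ finite is a set cover problem. A *base* is a mixture $p_0$ of the $f_i$, together with numbers

$$s_j\ \ge\ \max\Big\{1,\ 2\log\int f_j\sqrt{q/p_0}\Big\},\qquad j\in[n]. \tag{3}$$

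Its *cost* is $B:=(1/n)\sum_js_j$. By Jensen's inequality, $D(q\|p_0)\le B$. Section 3.1 obtains a base from any clustering.

We first remove the constraint that the weights sum to one. For a nonnegative integrable function $Z$, let

$$L(Z):=\int q\log\frac qZ+\int Z-1.$$

Since $\log u\le u-1$, the normalization $p=Z/\int Z$ satisfies $D(q\|p)\le L(Z)$.

Fix $m\ge2$ and $\zeta\in(0,1/2]$. Let $\mathcal W$ consist of $1/2$ and those numbers $(\zeta/m)(1+\zeta)^r$, $r=0,1,\dots$, that are below $1/2$. An *atom* is a function $a=wf_i$ with $(i,w)\in\mathcal A:=[n]\times\mathcal W$, and its mass is $c(a):=w$. We optimize over the distribution $\nu$ on $\mathcal A$ from which $m$ atoms will be drawn:

$$\Lambda(\nu):=\mathbb E\,L(\zeta p_0+a_1+\dots+a_m),\qquad a_1,\dots,a_m\ \text{i.i.d.}\sim\nu. \tag{4}$$

Let $Z':=\zeta p_0+a_1+\dots+a_{m-1}$. The expected gain from using $a$ as the last atom is

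$$g_\nu(a):=\mathbb E\int q\log\Big(1+\frac a{Z'}\Big)-c(a).$$

Write $\langle\nu,g\rangle:=\sum_a\nu(a)g(a)$. The first lemma expresses that $\Lambda$ is convex. The second says that its minimum is close to $\mathrm{OPT}_k$.

**Lemma 1.** *For all distributions $\nu,\nu^*$ on $\mathcal A$,*
$$\Lambda(\nu)-\Lambda(\nu^*)\le m\,\langle\nu^*-\nu,\ g_\nu\rangle.$$

**Lemma 2.** *Let $\lambda:=m/k\ge2$, and let $p^*$ be a mixture of at most $k$ of the $f_i$. There is a distribution $\nu^*$ on $\mathcal A$ with $\langle\nu^*,c\rangle\le2/m$ and*
$$\Lambda(\nu^*)\le D(q\|p^*)+\frac1{2\lambda}+\frac C{\lambda^2}+\Big(B+\log\frac1\zeta\Big)e^{-\lambda}+3\zeta,$$
*where $C$ is an absolute constant.*

Minimizing $\Lambda$ by a stochastic method gives our main result.

**Theorem 1.** *Let $2\le m\le n$ and $\zeta\in(0,1/2]$. Given a base of cost $B$, Algorithm 1 returns a mixture $p$ of $p_0$ and at most $m$ of the $f_i$ such that, for every $k\le m/2$,*

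$$\mathbb E\,D(q\|p)\le \mathrm{OPT}_k+\frac k{2m}+\frac{Ck^2}{m^2}+\Big(B+\log\frac1\zeta\Big)e^{-m/k}+8\zeta. \tag{5}$$

*The algorithm runs for $O(mB^2\zeta^{-2}\log^3(n/\zeta))$ rounds. Each round uses one sample, $n$ density evaluations and $O(n\zeta^{-1}\log(n/\zeta))$ further operations.*

All proofs are in Section 6. With $\zeta=(k/m)^2$, the excess in (5) is

$$\frac k{2m}+Be^{-m/k}+O(k^2/m^2). \tag{6}$$

Since $B$ is multiplied by $e^{-m/k}$, about $k\log B$ extra components compensate for a poor base.

## 3. THE SAMPLING ALGORITHM

Each round draws a trial mixture and one test point, and rewards every atom by how much it would have improved the trial at that point. Test points come preferentially from components that the base serves badly. The parameters are

$$\ell:=\log\frac{3m}\zeta,\qquad M:=5B\ell,\qquad\gamma:=\frac\zeta{M^2},\qquad T:=\Big\lceil\frac{m\log|\mathcal A|}{\gamma\zeta}\Big\rceil.$$

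> **Input:** $f_1,\dots,f_n$, a base $(p_0,s)$, $m$, $\zeta$.
>
> Let $\nu_1$ be uniform on $\mathcal A$. For $t=1,\dots,T$:
> 1. Draw $m-1$ atoms independently from $\nu_t$. Let $Z'$ be their sum plus $\zeta p_0$.
> 2. Draw $j\in[n]$ with probability $s_j/(nB)$, and then $y\sim f_j$.
> 3. For each atom $a$, set $u_t(a):=\min\big\{M,\ \frac B{s_j}\log\big(1+\frac{a(y)}{Z'(y)}\big)\big\}$ and $r_t(a):=u_t(a)-c(a)$.
> 4. Set $\nu_{t+1}(a)\propto\nu_t(a)\,(1+\gamma r_t(a))$.
>
> Choose $t\in[T]$ uniformly and draw $a_1,\dots,a_m$ independently from $\nu_t$.
>
> **Output:** $p=Z/\int Z$, where $Z=\zeta p_0+a_1+\dots+a_m$.

**Algorithm 1:** Sparse approximation in KL divergence.

A round needs only the values $f_1(y),\dots,f_n(y)$ and $O(|\mathcal A|)$ operations. This gives the complexity stated in Theorem 1. The algorithm does not need to know $k$.

### 3.1. Kernel Density Estimates

Choose any $k$ components as centers, assign each $j$ to a center $i(j)$, and let $p_0$ be the uniform mixture of the centers. Then $p_0\ge f_{i(j)}/k$, so by the Cauchy-Schwarz inequality (3) holds with

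$$s_j=1+\log k+\log\int f_j^2/f_{i(j)}. \tag{7}$$

The last term equals $\|x_j-x_{i(j)}\|^2/\sigma^2$ for the Gaussian kernel, and is at most $\|x_j-x_{i(j)}\|/\sigma$ for the Laplace kernel. In particular, the $k$-center set of [1] is a base.

For the Gaussian kernel, a base of small cost can always be found. We will show that every mixture $p$ of Gaussian kernels with centers in a set $S$ satisfies

$$\frac1{n\sigma^2}\sum_{j\in[n]}\operatorname{dist}(x_j,S)^2\le4\big(D(q\|p)+\log(n|S|)\big). \tag{8}$$

A rough $k$-means clustering therefore suffices, and we obtain a result with no condition on the data.

**Corollary 1.** *Fix $\delta\in(0,1]$. Given any Gaussian KDE on $n$ points of $\mathbb R^d$, an integer $k\le n$ and $\varepsilon\in(0,1]$, one can compute a mixture $p$ of its kernels with $\mathbb E\,D(q\|p)\le\mathrm{OPT}_k+\varepsilon$. The expected number of kernels is at most*

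$$(1+\delta)\frac k{2\varepsilon}+O\big(k\log(2+\mathrm{OPT}_k+\log n)\big),$$

*and the expected time is $\tilde O\big(nk\,(d+\varepsilon^{-1})\,\varepsilon^{-3}(1+\mathrm{OPT}_k)^2\big)$. The implied constants depend only on $\delta$.*

Inequality (8) also shows that neither rule compared in [1] has such a guarantee, however its weights are chosen. Take $\sigma=1$.

For random selection, place $n-1$ points at the origin and one at distance $R$. Then $\mathrm{OPT}_2=0$. A random set of $m$ points misses the outlier with probability $1-m/n$, and its divergence is then unbounded as $R\to\infty$.

For $k$-center, let $m\le n/2$ and let $e_0,\dots,e_m$ be orthonormal. Place one point at each of $2Re_1,\dots,2Re_m$, and split the rest equally between $0$ and $Re_0$. The first $m$ greedy centers miss one of these two locations, so (8) gives divergence at least $R^2/16-2\log n$. Moving the outliers to the origin shows, by joint convexity of $D$, that $\mathrm{OPT}_2\le2R^2m/n$. With $R^2=48\log n$ and $m=o(n/\log n)$, the divergence is at least $\log n$ while $\mathrm{OPT}_2\to0$.

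### 3.2. Other Targets

The proof of Theorem 1 does not use that the densities sampled in step 2 are the dictionary elements. It applies to any target $q=\sum_j\beta_jq_j$ and any density $p_0$. One writes $q_j$ for $f_j$ in (3) and in step 2, sets $B=\sum_j\beta_js_j$, and draws $j$ with probability $\beta_js_j/B$. This covers the reduction of weighted mixtures.

The proof also bounds $\mathbb E\,L(Z)$ itself by the right side of (5). Suppose $q$ is given explicitly and $\mathrm{OPT}_k=0$. Taking $p_0=q$, $B=1$ and $\zeta=k/m$ gives $\mathbb E\,L(Z)=O(k/m)$. Since $\|\sqrt Z-\sqrt q\|_2^2\le L(Z)$, we have $\|Z-q\|_1\le2\sqrt{L(Z)}+L(Z)$. The $m$-term sum $Z-\zeta q$ therefore has expected $L^1$ error $O(\sqrt{k/m})$, which is the improvement on [10] mentioned above.

## 4. LOWER BOUNDS

### 4.1. Number of Components

The excess (6) is optimal to first order, even when $q$ is exactly a $k$-component mixture.

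**Theorem 2.** *Fix an integer $\lambda\ge1$ and a rational $\eta\in(0,e^{-3}]$, and put $B:=\log(1/\eta)$. Fix any*

$$0<\tau<\frac{(1-2\eta)^2}{2(\lambda+4)}+(B-3)e^{-\lambda}. \tag{9}$$

*Given $k$ and densities $f_1,\dots,f_n$ on a finite set, it is NP-hard to distinguish $\mathrm{OPT}_k=0$ from $\mathrm{OPT}_{\lambda k+1}>\tau$. This holds even if $p_0=f_1$, with all $s_j=B$, is a base.*

Suppose a randomized polynomial-time algorithm, using $p_0$ and $m=\lambda k$ further components, guaranteed an expected excess $\tau'<\tau$. When $\mathrm{OPT}_k=0$, Markov's inequality would give a mixture of divergence at most $(\tau+\tau')/2$ with constant probability. The divergence can be computed, so NP would equal RP. The ratio of (6) to the bound in (9) tends to one as $\lambda,B\to\infty$, at any relative speed. This establishes (2).

### 4.2. Number of Evaluations

Call an algorithm *black-box* if it learns about the densities only through their values at points it has sampled, without inspecting the points themselves. Algorithm 1 is black-box, and its dependence on $nk$ is necessary.

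**Theorem 3.** *Let $k\le m\le N/16$, where $k$ divides $N$. There is a family of instances with $n=2N+1$, $\mathrm{OPT}_{k+1}=0$ and a base of cost $\log N$ for which the following holds. If a black-box algorithm makes at most $Nk/64$ evaluations and returns a mixture $p$ of $p_0$ and at most $m$ components, then $\mathbb E\,D(q\|p)\ge1/10$ on some instance of the family.*

## 5. CONCLUSION

In KL divergence, a mean of densities can be sparsely approximated in nearly linear time, with a guarantee relative to the best subset and no incoherence assumption. The cost of computational efficiency is the excess $k/(2m)+Be^{-m/k}$.

The lower bounds concern general densities. We do not know whether the Gaussian kernel admits an excess of smaller order than $k/m$. We have not optimized the dependence of the running time on the accuracy or tested the algorithm numerically.

## 6. PROOFS OF THEOREMS

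Let $\psi(u):=u-1-\log u$. This function is convex and nonnegative, and it decreases on $(0,1]$. For densities $p$ and $q$ we have $D(q\|p)\ge\int_{\{q>0\}}q\,\psi(p/q)$. Differentiation shows that

$$\psi(1+t)=\frac{t^2}2-\frac{t^3}3+\int_0^t\frac{v^3}{1+v}\,dv,\qquad t>-1. \tag{10}$$

The integral is nonnegative, and it is at most $t^4/2$ when $t\ge-1/2$.

Because $D(q\|p_0)<\infty$, the function $\log(Z/q)$ is $q$-integrable for every integrable $Z\ge\zeta p_0$. Expectations over atoms are finite sums, so they commute with the integrals below.

### 6.1. The Convex Program

*Proof of Lemma 1.* Let $Z$ and $Z^*$ be the random functions in (4) for $\nu$ and $\nu^*$. Fix $y$ with $b:=\zeta p_0(y)>0$. Put $\phi(\theta):=\mathbb E_{a\sim\nu}e^{-\theta a(y)}$, and define $\phi_*$ likewise from $\nu^*$. We use the identity

$$\log v-\log u=\int_0^\infty(e^{-\theta u}-e^{-\theta v})\frac{d\theta}\theta\qquad(u,v>0)$$

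and the convexity of the $m$th power. They give

$$\begin{aligned}\mathbb E\log Z^*(y)-\mathbb E\log Z(y)&=\int_0^\infty e^{-\theta b}(\phi^m-\phi_*^m)\frac{d\theta}\theta\\&\le m\int_0^\infty e^{-\theta b}\phi^{m-1}(\phi-\phi_*)\frac{d\theta}\theta\\&=m\,\mathbb E\big[\log(Z'+a^*)(y)-\log(Z'+a)(y)\big],\end{aligned}$$

where $a\sim\nu$ and $a^*\sim\nu^*$ are independent of $Z'$. Integrate against $q$, and add $\mathbb E\int Z-\mathbb E\int Z^*=m\langle\nu-\nu^*,c\rangle$. □

*Proof of Lemma 2.* Write $p^*=\sum_{h\in[k]}\alpha_hf_{i_h}$, allowing zero weights. Let $w_h$ be the smallest element of $\mathcal W$ that is at least $\alpha_h/\lambda$. Then $w_h\le(1+\zeta)\alpha_h/\lambda+\zeta/m$. Let $\nu^*$ be the law of $w_hf_{i_h}$ for uniform $h\in[k]$. We have

$$m\langle\nu^*,c\rangle=\lambda\sum_hw_h\le1+2\zeta\le2,$$

and so $\mathbb E\int Z^*\le1+3\zeta$. We may now assume that $D(q\|p^*)<\infty$.

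Let $N_h$ count the draws of $h$. Each $N_h$ has the law of $N\sim\mathrm{Bin}(m,1/k)$, whose mean is $\lambda$. At $q$-almost every point, the numbers $\pi_h:=\alpha_hf_{i_h}/p^*$ sum to one, and

$$\frac{Z^*}{p^*}\ge\sum_h\pi_h\Big(\frac{N_h}\lambda+\frac{\zeta p_0}{p^*}\Big).$$

By concavity of the logarithm,

$$\mathbb E\log\frac{p^*}{Z^*}\le\mathbb E\Big[\log\frac\lambda N;\,N\ge1\Big]+\mathbb P(N=0)\log\frac{p^*}{\zeta p_0}.$$

Now $\int q\log(p^*/p_0)=D(q\|p_0)-D(q\|p^*)\le B$ and $\mathbb P(N=0)\le e^{-\lambda}$. Hence

$$\Lambda(\nu^*)\le D(q\|p^*)+\mathbb E\Big[\log\frac\lambda N;\,N\ge1\Big]+\Big(B+\log\frac1\zeta\Big)e^{-\lambda}+3\zeta.$$

It remains to bound the binomial term. Put $t:=N/\lambda-1$. Then $\log(\lambda/N)=\psi(1+t)-t$, and $\mathbb E[t;N\ge1]=\mathbb P(N=0)\ge0$. On $\{N\ge\lambda/2\}$, equation (10) bounds $\psi(1+t)$ by $t^2/2-t^3/3+t^4/2$, a polynomial that is nonnegative on all of $\mathbb R$. On $\{1\le N<\lambda/2\}$ we have $\psi(1+t)\le\log\lambda$, and this event has probability at most $e^{-\lambda/8}$ by Chernoff's bound. The binomial moments satisfy $\mathbb Et^2\le\lambda^{-1}$, $|\mathbb Et^3|\le\lambda^{-2}$ and $\mathbb Et^4\le4\lambda^{-2}$. Therefore

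$$\mathbb E\Big[\log\frac\lambda N;\,N\ge1\Big]\le\frac1{2\lambda}+\frac3{\lambda^2}+e^{-\lambda/8}\log\lambda\le\frac1{2\lambda}+\frac C{\lambda^2}.\qquad\square$$

### 6.2. The Algorithm

*Proof of Theorem 1.* Fix a mixture $p^*$ of at most $k$ components, and take $\nu^*$ from Lemma 2. Let $\mathbb E_t$ denote expectation given the rounds before $t$. Note that $\ell\ge1$ and $M\ge5$.

*Step 1: the rewards are nearly unbiased.* For fixed $Z'$, the mean of $u_t(a)$ over $(j,y)$ is

$$\frac1n\sum_j\int f_j\min\Big\{5\ell s_j,\ \log\Big(1+\frac a{Z'}\Big)\Big\}.$$

Without the truncation, this would equal $\int q\log(1+a/Z')$. If $a=wf_i$, then $a/Z'\le f_i/(\zeta p_0)$, so

$$\log(1+a/Z')\le\ell+\log_+(f_i/q)+\log_+(q/p_0).$$

Since $5\ell s_j\ge4\ell+s_j$, the truncation removes at most

$$\int q\Big(\log\frac{f_i}q-\ell\Big)_++\frac1n\sum_j\int f_j\Big(\log\frac q{p_0}-s_j-2\ell\Big)_+.$$

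Apply $v_+\le e^v$ to the first term, and $v_+\le2e^{v/2}$ together with (3) to the second. The total is at most $3e^{-\ell}=\zeta/m$. Thus

$$g_{\nu_t}(a)-\zeta/m\le\mathbb E_t\,r_t(a)\le g_{\nu_t}(a). \tag{11}$$

*Step 2: an atom drawn from $\nu_t$ earns little.* Let $a_1,\dots,a_m$ be i.i.d. from $\nu_t$, and put $Z_h:=\zeta p_0+a_1+\dots+a_h$. For $h\le m$ we have $Z_{h-1}\le Z_{m-1}$, and $(Z_{h-1},a_m)$ has the law of $(Z_{h-1},a_h)$. Hence

$$m\,\mathbb E_t\langle\nu_t,u_t\rangle\le\sum_{h=1}^m\mathbb E_t\int q\log\frac{Z_h}{Z_{h-1}}=\mathbb E_t\int q\log\frac{Z_m}{\zeta p_0}.$$

By Jensen's inequality, $\int q\log(Z_m/q)\le\log\int Z_m\le\log m$. Therefore

$$m\,\mathbb E_t\langle\nu_t,u_t\rangle\le B+\log(m/\zeta)\le M. \tag{12}$$

This estimate is what makes the number of rounds linear in $m$.

*Step 3: regret.* Let $V:=\sum_a\prod_{t\le T}(1+\gamma r_t(a))$. By the update rule,

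$$\log\frac V{|\mathcal A|}=\sum_t\log\big(1+\gamma\langle\nu_t,r_t\rangle\big)\le\gamma\sum_t\langle\nu_t,r_t\rangle.$$

We have $\gamma r_t\ge-1/2$, and $\log(1+v)\ge v-v^2$ for $v\ge-1/2$. So for every $a$,

$$\log V\ge\gamma\sum_tr_t(a)-\gamma^2\sum_tr_t(a)^2.$$

Averaging over $a\sim\nu^*$ gives

$$\mathcal R:=\sum_t\langle\nu^*-\nu_t,r_t\rangle\le\frac{\log|\mathcal A|}\gamma+\gamma\sum_t\langle\nu^*,r_t^2\rangle.$$

Both $u_t$ and $c$ take values in $[0,M]$, so $r_t^2\le M(u_t+c)=M(r_t+2c)$. Using $\langle\nu^*,c\rangle\le2/m$, we get

$$\sum_t\langle\nu^*,r_t^2\rangle\le M\Big(\mathcal R+\sum_t\langle\nu_t,u_t\rangle+\frac{4T}m\Big).$$

Take expectations, and use (12) and the definitions of $\gamma$ and $T$:

$$(1-\gamma M)\,\mathbb E\mathcal R\le\frac{\log|\mathcal A|}\gamma+\gamma M(M+4)\frac Tm\le\frac{3\zeta T}m.$$

Since $\gamma M\le1/10$, it follows that $\mathbb E\mathcal R\le4\zeta T/m$.

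*Step 4: conclusion.* By Lemma 1 and (11),

$$\mathbb E\,D(q\|p)\le\mathbb E\,L(Z)=\frac1T\sum_t\mathbb E\Lambda(\nu_t)\le\Lambda(\nu^*)+\frac mT\mathbb E\mathcal R+\zeta\le\Lambda(\nu^*)+5\zeta.$$

Apply Lemma 2 and take the infimum over $p^*$. □

*Proof of (8) and Corollary 1.* Rescale so that $\sigma=1$. Since $q\ge f_j/n$,

$$D(q\|p)\ge\frac1n\sum_jD(f_j\|p)-\log n.$$

Jensen's inequality gives $D(f_j\|p)\ge-2\log\int\sqrt{f_jp}$. If $p$ has weights $(\alpha_x)_{x\in S}$, then

$$\int\sqrt{f_jp}\le\sum_{x\in S}\sqrt{\alpha_x}\,e^{-\|x_j-x\|^2/8}\le\sqrt{|S|}\,e^{-\operatorname{dist}(x_j,S)^2/8}.$$

These three inequalities imply (8).

The $k$-means++ algorithm [16] selects $k$ data points in $O(nkd)$ time. Their expected $k$-means cost is at most $8(\log k+2)$ times the optimum. By (7) and (8), the resulting base has expected cost at most

$$\bar B:=1+\log k+32(\log k+2)\big(\mathrm{OPT}_k+\log(nk)\big).$$

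Keep the best of three independent runs. Then $\mathbb EB\le\bar B$ and $\mathbb P(B>v\bar B)\le v^{-3}$ for $v\ge1$.

Set $\zeta:=\delta\varepsilon/32$ and $m:=\lambda k$, where

$$\lambda:=\Big\lceil\frac{1+\delta}{2\varepsilon}+\log B+C_\delta\Big\rceil$$

and $C_\delta\ge2C+2$ is chosen below. If $m>n$, return $q$ itself. Otherwise apply Theorem 1. We have $8\zeta=\delta\varepsilon/4$ and

$$\frac1{2\lambda}+\frac C{\lambda^2}\le\frac1{2(\lambda-2C)}\le\frac\varepsilon{1+\delta}\le\varepsilon-\frac{\delta\varepsilon}2.$$

The remaining term of (5) is at most $(1+\log(1/\zeta))\,e^{-1/(2\varepsilon)-C_\delta}$. For large enough $C_\delta$, this is at most $\delta\varepsilon/4$ for all $\varepsilon\in(0,1]$. The excess is therefore at most $\varepsilon$.

The output has at most $m+k$ kernels, and $\mathbb E\log B\le\log\bar B$, which gives the size bound. The time is $O(nT(d+|\mathcal W|))$. The tail bound on $B$ shows that $\mathbb E[B^2\operatorname{polylog}B]=\tilde O(\bar B^2)$, which gives the time bound. □

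### 6.3. Hardness

We first bound how well a weighted sum of independent rare events can approximate a constant.

**Lemma 3.** *Let $K\ge2$ and $\eta=e^{-B}\le e^{-3}$. Let $X_1,\dots,X_J$ be independent, each equal to $K$ with probability $1/K$ and to $0$ otherwise. If $Y=c_0+\sum_hc_hX_h$ with $0\le c_0\le\eta$ and all $c_h\ge0$, then*

$$\mathbb E\psi(Y)\ge H(J):=\frac{(1-2\eta)^2(K-1)}{2(J+4K)}+(B-3)\Big(1-\frac1K\Big)^J.$$

*Proof.* The first term of $H$ is below $1/8$. Let $O$ be the event that all $X_h$ vanish, and let $P:=(1-1/K)^J$ be its probability. On $O$ we have $Y\le\eta$, so $\psi(Y)\ge B-1$. We may assume $c_0>0$, since otherwise $\mathbb E\psi(Y)=\infty$. Put $\mu:=\mathbb EY$.

If $J\le2K$, then $P\ge1/16$, and so $\mathbb E\psi(Y)\ge(B-1)P\ge1/8+(B-3)P$.

If $\mu\le1/2$, use the identity $\psi(Y)=\log2-Y+\psi(2Y)$. On $O$ we have $\psi(2Y)\ge B-1-\log2$. Hence $\mathbb E\psi(Y)\ge\log2-1/2+(B-3)P$, and $\log2-1/2>1/8$.

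Finally, suppose $J>2K$ and $\mu>1/2$. By convexity and symmetry, replacing $c_1,\dots,c_J$ by their average does not increase $\mathbb E\psi(Y)$. After this replacement,

$$t:=Y/\mu-1=\theta\Big(\frac1J\sum_hX_h-1\Big),\qquad\theta:=1-c_0/\mu\in[1-2\eta,1].$$

Also $\mathbb E\psi(Y)=\psi(\mu)+\mathbb E\psi(1+t)\ge\mathbb E\psi(1+t)$. The moments of $t$ are $\mathbb Et^2=\theta^2(K-1)/J$ and $\mathbb Et^3=\theta^3(K-1)(K-2)/J^2$. Since $J>2K$,

$$\mathbb E\Big[\frac{t^2}2-\frac{t^3}3\Big]\ge\frac{\theta^2(K-1)}{2J}\Big(1-\frac{2K}{3J}\Big)\ge\frac{\theta^2(K-1)}{2(J+K)}.$$

On $O$ we have $1+t\le2\eta$, so the integral in (10) is at least $\psi(2\eta)-5/6\ge B-3$. Elsewhere it is nonnegative. □

*Proof of Theorem 2.* An instance of Label Cover consists of a biregular bipartite graph $(\mathcal U,\mathcal V,E)$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. For every $\rho>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish two cases: some labeling satisfies every edge, or no labeling satisfies more than a fraction $\rho$ of the edges. This follows from [17, 18]; see [14] for the regular form.

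Let $K$ be a large constant. Set $b:=2K(\lambda K+1)$, $\rho:=1/(2K^3b^2)$ and $k:=K|\mathcal U|$.

*Construction.* A *block* is a tuple $(v,e_1,\dots,e_K)$, where $v\in\mathcal V$ and each $e_j=(u_j,v)$ is an edge at $v$. Let $\Omega$ be the set of pairs consisting of a block and a function $z:\Sigma\to[K]$. For $u\in\mathcal U$, $j\in[K]$ and $a\in\Sigma$, define

$$A_{u,j,a}:=\{u_j=u\ \text{ and }\ z(\pi_{e_j}(a))=j\}\subseteq\Omega.$$

By biregularity, this set has uniform measure $1/k$.

Let $n_0:=k|\Sigma|$ and $R:=\max\{n_0k,\ K(\lambda k+1)\}$. The ground set is $\Omega\times[R]$, with the uniform probability measure. We take $n_0$ *label components*

$$f_{u,j,a}(\omega,r):=\eta+(1-\eta)k\,\mathbf 1\{\omega\in A_{u,j,a}\}.$$

Their sum $G(\omega)$ has mean $n_0$ and is at most $n_0k$. We also take $R$ *padding components*

$$f_{r'}(\omega,r):=\mathbf 1\{r=r'\}\,\big(R+n_0-G(\omega)\big),\qquad r'\in[R].$$

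All of these are densities, and their mean is $q\equiv1$. A label component is everywhere at least $\eta$, so it is a base with $s_j=B$. The construction takes polynomial time.

*Completeness.* Suppose that labels $(a_u)$ and $(a_v)$ satisfy every edge. A point of $\Omega$ lies in $A_{u,j,a_u}$ exactly when $j=z(a_v)$ and $u=u_j$. These $k$ sets therefore partition $\Omega$, and the uniform mixture of their components equals $q$.

*Soundness.* Suppose that no labeling satisfies more than a fraction $\rho$ of the edges. Let $p$ be a mixture of at most $\lambda k+1$ components, and let $S(u,j)$ be the set of labels $a$ for which $p$ uses $f_{u,j,a}$. For a uniformly random block, $J:=\sum_j|S(u_j,j)|$ satisfies $\mathbb EJ\le(\lambda k+1)/|\mathcal U|\le\lambda K+1$.

Call a block *good* if the sets $\pi_{e_j}(S(u_j,j))$, $j\in[K]$, are pairwise disjoint. Fix $j\ne j'$. Let $\kappa$ be the probability that $S(u_j,j)$ and $S(u_{j'},j')$ both have size at most $b$ and that their projections intersect.

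Consider the following random labeling. Each $u$ takes a uniform element of $S(u,j)$. Each $v$ chooses a uniform edge $e'=(u',v)$ and takes the image under $\pi_{e'}$ of a uniform element of $S(u',j')$. Empty sets give arbitrary labels. In expectation this satisfies at least a fraction $\kappa/b^2$ of the edges, so $\kappa\le b^2\rho$. By Markov's inequality and a union bound,

$$\mathbb P(\text{block is not good})\le\frac{\lambda K+1}b+K^2b^2\rho=\frac1K.$$

For at least a fraction $1-1/K$ of the indices $r$, the mixture does not use the padding component $f_r$. Fix such an $r$ and a good block, and view $p$ as a function of $z$. It is a constant $c_0\le\eta$ plus a nonnegative combination of at most $J$ indicators of the form $\{z(a')=j\}$. Since the block is good, distinct indicators involve distinct coordinates $a'$, and so they are independent.

The function $H$ is decreasing, convex and at most $B$. Lemma 3 and Jensen's inequality therefore give

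$$D(q\|p)\ge\int\psi(p)\ge\Big(1-\frac1K\Big)\Big(H(\lambda K+1)-\frac BK\Big).$$

As $K\to\infty$, the right side tends to the bound in (9). Choose $K$ so that it exceeds $\tau$. □

### 6.4. Evaluations

*Proof of Theorem 3.* Work on $[0,N)$ with Lebesgue measure, and let $I_h:=[h-1,h)$. There are three kinds of components:

- the uniform density $p_0=1/N$;
- $N$ *cells*, which are uniform on the $N$ equal subintervals of $[0,k)$;
- $N$ *candidates*, which are uniform on $I_1,\dots,I_N$ and are listed in uniformly random order.

Let $\iota(h)$ be the index of the candidate on $I_h$. The mean $q$ is a mixture of $p_0$ and the uniform density on $[0,k)$, so $\mathrm{OPT}_{k+1}=0$. Also $q/p_0\le N$, so $s_j=\log N$ defines a base.

We can simulate each evaluation with at most one question of the form "is $\iota(h)=i$?", where $h\le k$. Represent a sample from a cell by its position, and a sample from candidate $i$ by $i$ and its offset within the unit interval. Generate a sample from $p_0$ by sampling a uniformly chosen candidate. The only values that these descriptions leave undetermined are those of a candidate at a cell sample and of a cell at a candidate sample. Each cell lies in a single $I_h$, so one question settles either value.

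Fix $h\le k$. Condition on the random choices of the algorithm and the simulation, and on $\iota(h')$ for the other $h'\le k$. Then $\iota(h)$ is uniform on at least $N/2$ values. Consider the run in which every question about $h$ is answered negatively, stopped just before it would exceed $N/16$ such questions. The candidates named in these questions, together with those in its output if it finishes, form a fixed set of size at most $N/8$.

If the true run asks at most $N/16$ questions about $h$ and outputs $\iota(h)$, then $\iota(h)$ belongs to this set. That event has probability at most $1/4$. At most $k/4$ values of $h$ receive more than $N/16$ questions. So in expectation the output uses at most $k/2$ of the candidates $\iota(1),\dots,\iota(k)$.

Let $F$ be the part of $[0,k)$ covered by no selected cell or candidate. Its expected length is at least $k/2-mk/N\ge7k/16$. On $F$ we have $q\ge1/(3k)$ and $p\le1/N$, so $p/q\le3/16$. Hence, on average over the random order,

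$$\mathbb E\,D(q\|p)\ge\frac7{48}\,\psi(3/16)>\frac1{10}.\qquad\square$$

## 7. REFERENCES

[1] E. Cruz Cortés and C. Scott, "Scalable sparse approximation of a sample mean," in *Proc. IEEE ICASSP*, 2014.

[2] E. Cruz Cortés and C. Scott, "Sparse approximation of a kernel mean," arXiv:1503.00323, 2015.

[3] J. M. Phillips and W. M. Tai, "Near-optimal coresets of kernel density estimates," arXiv:1802.01751, 2018.

[4] R. Dwivedi and L. Mackey, "Kernel thinning," arXiv:2105.05842, 2021.

[5] T. Karvonen and G. Santin, "Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature," arXiv:2612.30488, 2026.

[6] J. Goldberger and S. Roweis, "Hierarchical clustering of a mixture model," in *Advances in Neural Information Processing Systems 17*, 2004.

[7] A. R. Runnalls, "Kullback-Leibler approach to Gaussian mixture reduction," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 43, no. 3, pp. 989–999, 2007.

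[8] J. Q. Li and A. R. Barron, "Mixture density estimation," in *Advances in Neural Information Processing Systems 12*, 1999.

[9] A. Rakhlin, D. Panchenko, and S. Mukherjee, "Risk bounds for mixture density estimation," *ESAIM: Probability and Statistics*, vol. 9, 2005.

[10] A. Bhaskara, A. T. Suresh, and M. Zadimoghaddam, "Sparse solutions to nonnegative linear systems and applications," in *Proc. AISTATS*, 2015.

[11] S. Dughmi, T. Roughgarden, and Q. Yan, "From convex optimization to randomized mechanisms: toward optimal combinatorial auctions," in *Proc. ACM STOC*, 2011.

[12] S. Dughmi, "A truthful randomized mechanism for combinatorial public projects via convex optimization," in *Proc. ACM EC*, 2011.

[13] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, vol. 66, 2007.

[14] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, no. 4, 1998.

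[15] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," in *Proc. STACS*, 2021.

[16] D. Arthur and S. Vassilvitskii, "k-means++: the advantages of careful seeding," in *Proc. ACM-SIAM SODA*, 2007.

[17] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, vol. 45, no. 3, 1998.

[18] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, no. 3, 1998.
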